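# Two-Rate Sampling under Oblivious Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Persis and Tesi proposed a time-driven logic that samples with period $\Delta_2$ and retries with a shorter period $\Delta_1$ under Denial-of-Service (DoS). Their stability threshold contains the factor $1+\Delta_1/\tau_*$, where $\tau_*$ is the shortest DoS duration. We determine how far this factor can be reduced when the attack is fixed in advance and the sampler's clock has Brownian jitter of relative size $\eta$. For small $\eta$, the correct factor is $\min\{1+\Delta_1/\tau_*,G\}$ up to constants, where $G$ is an explicit function of $\eta$ and of the rational approximations of $\Delta_2/\Delta_1$. Sufficiency holds for every loop that meets their design conditions. Necessity holds under a determinant condition, which is satisfied for almost all periods if every open-loop mode is exponentially unstable. One has $G=1$ for integer ratios and $G=\eta^{-2/3+o(1)}$ for almost every ratio. Adapting the sampling rate can thus reduce the tolerable duty cycle by an unbounded factor.

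## 1. Introduction

A feedback loop closed over a network can be disabled by jamming. A natural response is to transmit more often once a packet is lost. De Persis and Tesi (2014) base their notion of resilience on this response. They show that a linear loop with instantaneous retransmission is stable if DoS occupies a fraction $1/\tau$ of the time, where $\tau$ exceeds a constant $\tau_0$ of the loop. For the logic that waits $\Delta_2$ after a success and $\Delta_1\le\Delta_2$ after a failure, their condition becomes
$$\tau>\tau_0\,(1+\Delta_1/\tau_*),\tag{1}$$
where $\tau_*$ bounds the length of the DoS intervals from below.

Condition (1) gives no protection against very short pulses. Later work replaces $\tau_*$ by a bound on the attack frequency (De Persis and Tesi, 2015; Feng and Tesi, 2017). Some such restriction is necessary if the attacker knows the transmission times exactly. A jammer that does not listen, however, loses track of any clock whose phase diffuses. One might therefore expect arbitrarily small jitter to remove the second factor in (1).

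We show that this is true for constant-rate sampling and false, in general, for the two-rate logic. The retries allow a pulse train to capture the sampler. For every ratio $\Delta_2/\Delta_1$, and Brownian jitter up to one retry period, we find within absolute constants the duty cycle that a signal fixed in advance needs to keep the loop retrying half of the time. This gives an improvement of (1), together with a matching instability result under a determinant condition on the loop.

Two earlier contributions are closest to ours. Cetinkaya et al. (2020) remove the frequency restriction in a consensus problem by drawing each transmission time uniformly from a slot. Their randomization is as large as the sampling period, and their schedule does not react to losses. Kuzmanovic and Knightly (2003) introduced the "shrew" attack, a pulse train matched to the retransmission timer of TCP, and studied randomized timers as a defense. The idea of matching the pulses to the retry period is theirs. To our knowledge, the dependence on the jitter and on the arithmetic of the two periods is new, as is the matching bound over all signals fixed in advance.

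Section 2 describes the model, and Section 3 states the main results. Section 4 discusses the choice of the two rates. Auxiliary lemmas and proofs are in Appendices A and B.

## 2. Framework and problem overview

Consider the process
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^{n_x},$$
and a gain $K$ for which $\Phi=A+BK$ is Hurwitz. A DoS signal is a locally finite union $\Xi\subset[0,\infty)$ of intervals. An update attempted at time $t$ fails if $t\in\Xi$ and succeeds otherwise. The successful times are $z_0<z_1<\cdots$. The input is $u=Kx(z_l)$ on $[z_l,z_{l+1})$, and $u=0$ before $z_0$.

We take $\Delta_1$ as the unit of time and write $\alpha=\Delta_2/\Delta_1\ge1$. The logic measures time with a clock that reads
$$C(t)=t+\nu W(t),$$
where $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. This is the usual phase-diffusion model of a free-running oscillator (Demir et al., 2000). Let $\theta(s)$ be the first time at which $C$ reaches $s$. Attempts take place at $t_k=\theta(s_k)$, where $s_0=0$ and
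$$s_{k+1}=\begin{cases}s_k+1,&t_k\in\Xi,\\ s_k+\alpha,&t_k\notin\Xi.\end{cases}\tag{2}$$
For $\nu=0$, this is the logic in Proposition 2 of De Persis and Tesi (2014).

The process $\theta$ has stationary independent increments. The variable $\theta(s)$ has mean $s$, variance $\nu^2s$ and inverse Gaussian density
$$g_s(t)=\frac st\,\varphi_t(s),$$
where $\varphi_t$ is the normal density with mean $t$ and variance $\nu^2t$. We measure jitter by
$$\eta=\nu\sqrt\alpha ,$$
the standard deviation of the nominal period in units of the retry period. Throughout, $0<\eta\le1$, and hence $\nu\le1$.

### 2.1 Problem overview

**Definition 1.** For $\tau>1$ and $\tau_*\ge0$, the class $\mathcal D(\tau,\tau_*)$ consists of the deterministic signals whose intervals have length at least $\tau_*$ and which satisfy, for some $\kappa\ge0$,
$$|\Xi\cap[0,t]|\le\kappa+t/\tau\qquad\text{for all }t\ge0.$$

Such a signal is *oblivious*. It may depend on every parameter of the loop, but not on the realization of $W$. The value $\tau_*=0$ imposes no minimal duration, and we then read $1/\tau_*$ as $\infty$.

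**Definition 2.** The loop is *almost surely exponentially stable* if there are $\beta>0$ and an almost surely finite random variable $\Gamma$ such that $\|x(t)\|\le\Gamma e^{-\beta t}\|x(0)\|$ for all $t$ and $x(0)$. The *critical value* $\tau_c$ is the infimum of those $\tau>1$ for which this holds under every signal in $\mathcal D(\tau,\tau_*)$.

Let $F(t)$ and $S(t)$ count the failed and the successful attempts in $[0,t)$. The number $F(t)+\alpha S(t)$ is within $\alpha$ of $\max_{[0,t]}C$. Therefore
$$\frac{F(t)+\alpha S(t)}t\to1\qquad\text{almost surely}.\tag{3}$$
Thus $F(t)/t$ measures the fraction of time spent retrying. We first bound this fraction, which does not depend on the process, and then estimate $\tau_c$.

## 3. Main results

An informal calculation explains the scale involved. Take pulses of period $1$ and width $w$. A retry has nearly the same phase as the failed attempt before it, so the sampler needs about $(w/\nu)^2$ retries to diffuse out of the pulses. Each success then rotates the phase by $\alpha$. For a typical $\alpha$, about $1/w$ successes bring it back. The two durations, $(w/\nu)^2$ and $\alpha/w$, balance at $w=\eta^{2/3}$. The following quantity gives the correct scale for every $\alpha$.

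**Definition 3.** The *capture gain* $G=G(\alpha,\eta)$ is the least real number $Q\ge1$ for which there are integers $q$ and $1\le p\le Q$ with
$$\Big|\alpha-\frac qp\Big|\le\eta^2Q\ln\frac{eQ}p .\tag{4}$$

The minimum exists because the condition is closed, holds for large $Q$, and involves finitely many fractions when $Q$ is bounded. The fraction can be taken in lowest terms.

**Theorem 1.** *Consider the logic (2) with $\alpha\ge1$ and $0<\eta\le1$, and let $\tau>1$.*

*(i) Every signal in $\mathcal D(\tau,\tau_*)$ satisfies, almost surely,*
$$\limsup_{t\to\infty}\frac{F(t)}t\le\min\Big\{103\sqrt{\frac G\tau},\ \frac3{2\tau}\Big(1+\frac1{\tau_*}\Big)\Big\}.$$
*If $\alpha=q/p$, the left side is also at most $p/\tau$.*

*(ii) If $\tau<G/10$, there is a periodic signal, with one pulse per period, duty cycle $1/\tau$ and period at least $0.9$, such that almost surely*
$$\liminf_{t\to\infty}\frac{F(t)}t\ge1-\frac{10\tau}G .$$
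*Its phase can be chosen arbitrarily.*

*(iii) There is a single signal, depending only on $\tau$ and on a positive lower bound for $\Delta_1$, which lies in $\mathcal D(\tau,\tau_*)$ for some $\tau_*>0$ and has the following property. For every $\Delta_1$ above that bound and all $\alpha,\eta$ with $\tau<G/10$, the inequality in (ii) holds almost surely with $\limsup$ in place of $\liminf$.*

**Remark 1.** By (i) and (ii), the smallest duty cycle that keeps the loop retrying half of the time is of order $1/G$, with absolute constants. No oblivious signal improves on a pulse train by more than a constant factor in this task. Part (iii) shows that long episodes of capture require no knowledge of the two periods. We have not optimized the constants.

### 3.1 Stability analysis

For stability we use the design conditions of De Persis and Tesi (2014).

**Assumption 1.** Let $\|e^{\Phi t}\|\le\mu e^{-\lambda t}$ for $t\ge0$, and let $\sigma>0$ satisfy $\lambda_0:=\lambda-\sigma\mu\|BK\|>0$. The period $\Delta_2$ is at most the time at which the solution of $\dot\phi=(1+\phi)(\|\Phi\|+\|BK\|\phi)$, $\phi(0)=0$, reaches $\sigma$.

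Two known facts apply under this assumption. First,
$$\|x(z_l)-x(t)\|\le\sigma\|x(t)\|\tag{5}$$
for $z_l\le t\le\min\{z_{l+1},z_l+\Delta_2\}$ (Tabuada, 2007). Second, suppose that (5), with $z_l$ the latest update, holds outside a locally finite union $\bar\Xi$ of intervals containing no updates. Then
$$\|x(t)\|\le\mu\exp\!\big(-\lambda_0\,(t-\tau_0|\bar\Xi\cap[0,t]|)\big)\,\|x(0)\|.\tag{6}$$
This estimate is established in the proof of Theorem 1 of De Persis and Tesi (2014). The constant $\tau_0=(\lambda+\rho_*)/\lambda_0>1$ is the threshold of that theorem, and it does not depend on the sampling times.

For instability we need long outages to do harm. Holding the input for a time $s$ after an update multiplies the state by
$$M(s)=e^{As}+\int_0^se^{Ar}\,dr\,BK.$$

**Assumption 2.** There is $\rho>0$ such that $|\det M(s)|\ge e^{\rho s}$ for all large $s$. Moreover, the positive zeros of $\det M$ are at distance at least $r_0>0$ from $\{\alpha,\alpha+1,\alpha+2,\dots\}$.

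**Remark 2.** If all eigenvalues of $A$ have positive real part, then $e^{-As}M(s)\to A^{-1}\Phi$. The first condition then holds for every stabilizing $K$. Under the first condition, the analytic function $\det M$ has finitely many positive zeros, so the second holds for almost every pair of periods.

**Theorem 2.** *Consider the loop with the logic (2).*

*(i) Let Assumption 1 hold and let $\eta\le1/\tau_0$. Then*
$$\tau_c\le(206\,\tau_0)^2\min\{1+\Delta_1/\tau_*,\ G\}.$$
*If $\alpha=q/p$, the loop is almost surely exponentially stable under every signal in $\mathcal D(\tau,0)$ as soon as $p/\tau+\eta/2<1/\tau_0$.*

*(ii) Let Assumption 2 hold. There is $c\in(0,1/10]$, depending only on $A,B,K,\Delta_1$ and $r_0$, with the following property. If $1<\tau<cG$, then under the signal of Theorem 1(ii) or 1(iii), almost surely,*
$$\limsup_{t\to\infty}\frac1t\ln\|x(t)\|>0\qquad\text{for Lebesgue-almost every }x(0).$$
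*Consequently,*
$$\tau_c\ge c\,\min\{1+\Delta_1/\tau_*,\ G\}.$$

**Remark 3.** Under both assumptions, the factor in (1) has the right order as long as $\tau_*\ge\Delta_1/G$. Shorter pulses give an oblivious attacker at most a further constant factor.

## 4. Implementation and choice of the sampling rates

The capture gain is very sensitive to the ratio of the periods.

**Proposition 1.**

*(a) If $\alpha=q/p$, then $G\le p$. In particular, $G=1$ for integer $\alpha$.*

*(b) If $a>0$ and $|\alpha-q/p|\ge a/p^2$ for all fractions, then $(a/\eta^2)^{1/3}\le G\le(a\eta^2)^{-1/3}$.*

*(c) For almost every $\alpha$, $G=\eta^{-2/3+o(1)}$ as $\eta\to0$.*

*(d) Let $Q_0\ge1$ solve $\eta^2Q_0^2\ln(eQ_0)=1$. Then $G\le Q_0$ for every $\alpha$, and $G\ge Q_0/2$ for $\alpha=1+1/Q_0$.*

*Integer ratios.* Theorem 2(i) gives stability for $\tau>\tau_0/(1-\tau_0\eta/2)$, whatever the pulse lengths. As $\eta\downarrow0$, this tends to the threshold that De Persis and Tesi obtain with an infinite retry rate. Rounding $\alpha$ down to an integer preserves Assumption 1 and at most doubles the nominal sampling rate.

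*Typical ratios.* The tolerable duty cycle vanishes as the clock improves. For the golden ratio, (b) holds with $a=1/3$. At $\eta=10^{-8}$, a pulse train that is active $0.1\%$ of the time keeps the loop retrying more than $93\%$ of the time. With $\alpha=1$ or $\alpha=2$, no oblivious signal of that duty cycle achieves more than $0.1\%$.

*Nearly equal periods.* The worst ratios include ones very close to the best. By (d), moving $\alpha$ away from $1$ by an amount of order $\eta\sqrt{\ln(1/\eta)}$ reduces the duty cycle needed for capture from a constant to that same order. Both periods should therefore be generated as exact multiples of the retry tick.

## 5. Conclusions

Against oblivious DoS, Brownian clock jitter caps the factor $1+\Delta_1/\tau_*$ at the capture gain $G$. Under Assumption 2, no further improvement is possible beyond a constant. Retrying faster on the same grid is safe, whereas retrying at a typical incommensurate rate can be far worse than not adapting at all. The results concern the time-driven logic (2). The corresponding thresholds for event-driven and self-triggered logics are not determined here.

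## Appendix A. Auxiliary lemmas

We use Dirichlet's theorem in the following form. For every real $Q\ge1$ there are coprime integers $1\le p\le Q$ and $q$ with $|p\alpha-q|<1/Q$. We call $q/p$ a *Dirichlet fraction* for $Q$. We also use that $p\mapsto p\ln(eQ/p)$ increases on $[1,Q]$, so that
$$\ln(eQ)\le p\ln(eQ/p)\le Q.\tag{7}$$
A set is *$h$-separated* if its distinct points are at distance at least $h$.

**Lemma 1.** *Let $\mathcal S\subset[a,\infty)$ be $h$-separated, with $a\ge0$. Let $t>0$, let $Z$ be standard normal, and put $Y=t+\nu\sqrt t\,Z$. Then*
$$\sum_{s\in\mathcal S}g_s(t)\le\mathbb E\Big[\mathbf 1_{\{Y\ge a\}}\Big(\frac Y{th}+\frac1t+\frac Yt\,\frac{|Z|}{\nu\sqrt t}\Big)\Big].$$

*Proof.* For each $s$,
$$g_s(t)\le\int_s^{s+h}\big(g_y(t)/h+|\partial_yg_y(t)|\big)\,dy.$$
These intervals have disjoint interiors. Sum over $s$ and substitute $g_y(t)=(y/t)\varphi_t(y)$. ∎

**Lemma 2.** *Let $J_m=[mT,(m+1)T)$. Let $N_m$ be an $\mathcal F_{(m+1)T}$-measurable count of times $\theta(s)\in J_m$ whose readings $s$ are $h$-separated. If*
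$$\mathbb E[N_m\mid\mathcal F_{mT}]\le a+b\,|\Xi\cap J_m|\quad\text{for all }m,$$
*with $a,b\ge0$ and $\Xi\in\mathcal D(\tau,0)$, then almost surely*
$$\limsup_{n\to\infty}\frac1{nT}\sum_{m<n}N_m\le\frac aT+\frac b\tau.$$

*Proof.* We have $N_m\le1+h^{-1}\sup_{t\in J_m}(C(t)-C(mT))$, so the conditional second moments are uniformly bounded. Apply the strong law for martingale differences. ∎

The same pathwise bound shows that an interval of length $\ell$ contains, in conditional mean given the past, at most
$$1+(\ell+\sqrt\ell)/h\tag{8}$$
times with $h$-separated readings.

**Lemma 3.** *Let $a\ge0$, $h>0$ and $\Xi\in\mathcal D(\tau,0)$. Almost surely,*
$$\limsup_{t\to\infty}\frac1t\,\#\{n\ge0:\theta(a+nh)\in\Xi\cap[0,t)\}\le\frac1{h\tau}.$$

*Proof.* Fix $\epsilon>0$. There is $T_0$ such that the bound in Lemma 1 is at most $1/h+\epsilon$ for all $t\ge T_0$. Restart the clock at $mT$. The levels not yet reached remain $h$-separated. Use (8) on the first $T_0$ time units of $J_m$ and Lemma 1 on the rest. Lemma 2 applies with $b=1/h+\epsilon$ and an additive constant independent of $T$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

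**Lemma 4.** *If $\delta=|1-r|\le0.1$, the relative entropy satisfies $\mathrm{KL}(g_r\|g_1)\le2\delta^2/\nu^2$.*

*Proof.* We have
$$\ln\frac{g_r(t)}{g_1(t)}=\ln r+\frac{r-1}{\nu^2}+\frac{1-r^2}{2\nu^2t}.$$
Since $\mathbb E[1/\theta(r)]=1/r+\nu^2/r^2$,
$$\mathrm{KL}(g_r\|g_1)=\frac{\delta^2}{2\nu^2r}+\Big(\ln r+\frac{r^{-2}-1}2\Big).$$
The first term is at most $0.6\,\delta^2/\nu^2$. Taylor's formula in the variable $1/r$ bounds the second by $1.4\,\delta^2$. Finally, $\nu\le1$. ∎

## Appendix B. Proofs

### Proof of Theorem 1(i)

If $\alpha=q/p$, all readings are multiples of $1/p$, and Lemma 3 gives the bound $p/\tau$.

By (8), an interval of length $\ell$ contains at most $\frac32(1+\ell)$ attempts in conditional mean. The set $\Xi\cap J_m$ has at most $2+|\Xi\cap J_m|/\tau_*$ components. Lemma 2 with $T\to\infty$ gives the bound involving $\tau_*$.

It remains to prove the bound involving $G$. By (3), we may assume $\tau\ge G$. We compare (2) with a logic whose two periods are commensurate.

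*Step 1: a nearby rational ratio.* Let $Q=10G$, let $q/p$ be a Dirichlet fraction for $Q$, and put $\varepsilon=|p\alpha-q|$. We claim that
$$\varepsilon/p\le\eta^2G\ln(eQ/p).\tag{9}$$
Let $q_0/p_0$ be a reduced fraction satisfying (4) at $G$. If the two fractions agree, (9) is immediate. Otherwise, (7) gives $|p_0\alpha-q_0|\le\eta^2G^2$, and so
$$1\le|p_0q-pq_0|\le p\,\eta^2G^2+p_0\varepsilon\le p\,\eta^2G^2+0.1.$$
Hence $\varepsilon/p\le1/(pQ)\le\eta^2G/9$, which proves (9).

If $\varepsilon=0$, the bound $p/\tau\le10G/\tau$ finishes the proof. Otherwise define
$$h=\alpha/q,\qquad r=ph,\qquad\delta=|1-r|=\varepsilon/q,\qquad I=\lfloor h/\delta\rfloor,\qquad H=1/(Q\delta).$$
Then $\delta<1/Q\le0.1$ and $H\ge1$. Since $h/\delta=\alpha/\varepsilon>Q$, we have $I\ge10$ and $I\ge0.9\,h/\delta\ge0.9\,Q$. From (9),
$$\frac\delta{\nu^2}=\frac{r\varepsilon}{p\eta^2}\le0.11\,Q\ln\frac{eQ}p,\qquad\frac{\delta^2}{\nu^2}\le0.11\ln(eQ)\le I.\tag{10}$$

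Put $L=\sqrt{\tau/G}\ge1$ and $T=LI$. Condition on $\mathcal F_{mT}$, and move the origins of time and of the clock to $mT$ and $C(mT)$. The next attempt has a known reading $a_0\ge0$. By (8), the mean number of failures in $[0,I)$ is at most $2I$. Let $\Xi'=\Xi\cap[I,T)$ in the new time coordinate.

*Step 2: most shifted grids rarely meet the signal.* For $i\ge1$, let
$$N^i=\#\{n\ge0:\theta(a_0+i+nh)\in\Xi'\}.$$
Split the indices into blocks $bI<i\le(b+1)I$, $b\ge0$. We have $i+nh=(ip+n)h+i(1-r)$ and $(I-1)\delta\le h-\delta$. Distinct pairs $(i,n)$ within one block therefore give readings at least $\delta$ apart. All readings in block $b$ are at least $bI$.

Apply Lemma 1 to each block, for $t\in[I,T)$. There $Y/t\le1+|Z|/3$ and $1/t\le0.01/\delta$, while (10) gives $1/(\nu\sqrt t)\le1/\delta$. The number of $b\ge0$ with $bI\le Y$ is at most $L(2+|Z|/3)$. Thus
$$\sum_{i,n}g_{a_0+i+nh}(t)\le\frac L\delta\,\mathbb E\Big[\Big(2+\frac{|Z|}3\Big)\Big(\Big(1+\frac{|Z|}3\Big)(1+|Z|)+0.01\Big)\Big]\le\frac{6L}\delta .$$
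Integrating over $\Xi'$ yields
$$\sum_{i\ge1}\mathbb EN^i\le6L|\Xi'|/\delta.\tag{11}$$

*Step 3: on such a grid the sampler has a chance to escape.* Let $\zeta_i$ be the time of the $i$th failure from the new origin, and set
$$\mathcal A_i=\{\zeta_i\in[I,T)\},\qquad\mathcal B_i=\mathcal A_i\cap\{\mathbb E[N^i\mid\mathcal F_{\zeta_i}]\le H\}.$$
Markov's inequality and (11) give
$$\sum_i\mathbb P(\mathcal A_i\setminus\mathcal B_i)\le\frac{6L|\Xi'|}{\delta H}=60\,LG\,|\Xi'|.\tag{12}$$

Work on $\mathcal B_i$, conditionally on $\mathcal F_{\zeta_i}$. Let $R_i$ count the failures in $(\zeta_i,T)$. Let $P$ be the law of the subsequent attempt times, stopped at the first one that is at least $T$. Let $P'$ be the corresponding law for a modified logic. It makes the same next attempt, but after each later failure it waits $r$ clock units instead of $1$.

Since $r=ph$ and $\alpha=qh$, all readings of the modified logic have the form $a_0+i+nh$. Its failures in $(\zeta_i,T)$ are therefore counted by $N^i$. Hence $\mathbb E_{P'}R_i\le H$ and $P'(R_i\le2H)\ge1/2$.

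We now use a change of measure of the kind familiar from Lai and Robbins (1985). Under both laws the attempt times form a Markov chain, and the transitions differ only after the failures counted by $R_i$. The chain rule and Lemma 4 give
$$\mathrm{KL}(P'\|P)=\mathbb E_{P'}[R_i]\,\mathrm{KL}(g_r\|g_1)\le2H\delta^2/\nu^2.$$
For every event $\mathcal E$, the data-processing inequality implies $P'(\mathcal E)\ln(1/P(\mathcal E))\le\mathrm{KL}(P'\|P)+\ln2$. Using (10), we obtain
$$P(R_i\le2H)\ge\frac14\exp\Big(-\frac{4\delta}{Q\nu^2}\Big)\ge\frac p{4eQ}.$$

On any sample path, $\mathcal B_i\cap\{R_i\le2H\}$ can hold only for the last $1+\lfloor2H\rfloor\le3H$ failures before $T$. Taking expectations gives
$$\sum_i\mathbb P(\mathcal B_i)\le\frac{12eQH}p=\frac{12e}r\cdot\frac h\delta\le41\,I.\tag{13}$$

*Step 4: conclusion.* The number of failures in $[I,T)$ is $\sum_i\mathbf 1_{\mathcal A_i}$. By (12), (13) and the bound on $[0,I)$, the conditional mean number of failures in $J_m$ is at most $43I+60LG|\Xi\cap J_m|$. Lemma 2 gives
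$$\limsup_{t\to\infty}F(t)/t\le43/L+60LG/\tau=103\sqrt{G/\tau}.\qquad∎$$

### Proof of Theorem 1(ii)

*Step 1: the signal.* Let $Q=G/2>5$, let $q/p$ be a Dirichlet fraction for $Q$, and put $\varepsilon=|p\alpha-q|$. Since $Q<G$, inequality (4) fails. Thus
$$v:=\frac\varepsilon{p\eta^2Q}>\ln\frac{eQ}p\ge1.\tag{14}$$
In particular, $\varepsilon>0$. Let $\xi$ be the sign of $p\alpha-q$, and define
$$\gamma=\frac{4\tau}G<0.4,\qquad w=\frac1{2\tau}=\frac1{\gamma Q},\qquad d_0=\frac{\gamma\varepsilon}{p\alpha}.$$
Note that $w+\varepsilon<1/\tau$. Take any $d\in[d_0,1.02\,d_0]$ and any real $\psi$, and let
$$\Xi=\{t\ge0:\ (\xi-d)t+\psi\ \bmod1\in[0,1/\tau]\}.$$
This signal has duty cycle $1/\tau$. Its period is $1/|\xi-d|\ge0.9$, because $d<0.1$. The endpoints of the pulses are immaterial, since each $\theta(s)$ with $s>0$ has a density.

An attempt at time $t$ that is preceded by $j$ successes has $C(t)\in j\alpha+\mathbb Z$. Its phase therefore satisfies
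$$(\xi-d)t+\psi\equiv\xi j\alpha+U(t)\pmod1,\qquad U(t)=\psi-\xi\nu W(t)-dt.$$
Every $p$ successes advance $\xi j\alpha$ by $\varepsilon$ modulo $1$.

Moreover, the points $\xi j\alpha$ with $0\le j<1/\varepsilon+2p$ meet every closed arc of length $\varepsilon$. To see this, write $j=j'+lp$ with $0\le j'<p$ and $0\le l\le\lceil1/(p\varepsilon)\rceil$. Then
$$\xi j\alpha\equiv\xi j'q/p+(j'/p+l)\,\varepsilon .$$
The first term runs through all multiples of $1/p$. The second starts in $[0,\varepsilon)$ and reaches at least $1/p$ in steps of $\varepsilon$.

*Step 2: successes in one epoch.* Divide time into epochs as follows. Within an epoch, let $V(t)$ be the increment of $U$ since its start. The epoch ends when $V$ first exceeds its running minimum by $w$. Let $\Lambda$ be its length and $-D$ the minimum of $V$ over it. By the strong Markov property, the pairs $(\Lambda,D)$ of successive epochs are independent and identically distributed.

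We claim that an epoch contains at most
$$1/\varepsilon+3p+pD/\varepsilon\tag{15}$$
successes. Suppose that it starts with $j_0$ previous successes and with $U=U_0$. Choose $j_1\in[j_0,\,j_0+1/\varepsilon+2p)$ such that $\xi j_1\alpha+U_0\equiv y$ for some $y\in[0,\varepsilon]$. An attempt in the epoch that is preceded by $j_1+lp$ successes then has phase
$$y_l(t)=y+l\varepsilon+V(t).$$

We show by induction on $l\ge0$ that such an attempt can succeed only if $y_l(t)<0$. Phases in $[0,\varepsilon+w]$ are jammed, so it suffices to show that $y_l(t)\le\varepsilon+w$. For $l=0$ this follows from $V\le w$. For $l\ge1$, there was a success with index $l-1$ at an earlier time $t'$ in the epoch. Therefore
$$y_l(t)=y_{l-1}(t')+\varepsilon+V(t)-V(t')<\varepsilon+w.$$

A success with index $l$ thus requires $l\varepsilon<D$. The epoch contains at most $j_1-j_0+p\lceil D/\varepsilon\rceil$ successes, which proves (15).

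*Step 3: the long-run rate.* The height of $V$ above its running minimum is a reflected Brownian motion with drift $-d$. Solving $\frac{\nu^2}2f''-d\,f'=-1$ with $f'(0)=f(w)=0$ gives
$$\mathbb E\Lambda=\frac{\nu^2}{2d^2}\Big(e^{2dw/\nu^2}-1-\frac{2dw}{\nu^2}\Big),$$
which increases with $d$. At the end of the epoch $V=w-D$, so optional stopping gives $\mathbb ED=w+d\,\mathbb E\Lambda$.

We have $2d_0w/\nu^2=2v$. By (14), $Q/p\le e^{v-1}$. Also $v\le e^{v-1}$, and $e^{2v}-1-2v\ge e^{2v}/2$ for $v\ge1$. Hence
$$\frac{\alpha}{\varepsilon\,\mathbb E\Lambda}\le\frac{2\gamma^2(Q/p)\,v}{e^{2v}-1-2v}\le4e^{-2}\gamma^2.$$
Since $p\varepsilon<1$ and $pw\le1/\gamma$, the renewal-reward theorem applied to (15) gives, almost surely,
$$\limsup_{t\to\infty}\frac{\alpha S(t)}t\le\frac{\alpha(4+1/\gamma)}{\varepsilon\,\mathbb E\Lambda}+\frac{\alpha pd}\varepsilon\le4e^{-2}\gamma(1+4\gamma)+1.02\,\gamma\le2.5\,\gamma=\frac{10\tau}G.$$
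Now use (3). ∎

### Proof of Theorem 1(iii)

Work in physical time units, with $\Delta_1\ge\Delta_->0$. Let $(P_m)$ list the rational numbers in $[\Delta_-/2,\infty)$, each infinitely often. Choose $0=T_0<T_1<\cdots$ such that $T_{m+1}-T_m$ is a multiple of $P_m$ and $T_m/T_{m+1}\to0$. On $[T_m,T_{m+1})$, jam the last fraction $1/\tau$ of each period of length $P_m$. This signal satisfies the duration bound with $\kappa=0$, and its pulses last at least $\Delta_-/(2\tau)$.

Now fix $\Delta_1,\alpha,\eta$. The periods allowed in the preceding proof fill a nondegenerate interval above $0.9\Delta_1$, which contains a listed number $P$. Return to units with $\Delta_1=1$. For each $m$ with $P_m=P$, start the epochs at $T_m$. The number of successes in $[T_m,T_{m+1})$ is at most the sum of (15) over the epochs that begin in this interval. The law of that sum depends only on $T_{m+1}-T_m$. Furthermore, $S(T_m)/T_{m+1}\to0$ by (3).

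Along these $m$, the positive part of $\alpha S(T_{m+1})/T_{m+1}-10\tau/G$ therefore tends to zero in probability. It does so almost surely along a subsequence, and (3) finishes the proof. ∎

### Proof of Theorem 2

Almost surely there are infinitely many successes. Otherwise, for some $j$, all but finitely many of the times $\theta(j\alpha+n)$ would lie in $\Xi$. This contradicts Lemma 3, since $\tau>1$.

*(i)* By (5), estimate (6) applies with
$$\bar\Xi=[0,z_0)\cup\bigcup_l\,[z_l+\alpha,z_{l+1}),$$
where an interval is empty if its endpoints are in reverse order. After a failure at $t_k$, the measure of $\bar\Xi\cap[t_k,t_{k+1})$ is at most $t_{k+1}-t_k$. After a success it is at most $(t_{k+1}-t_k-\alpha)_+$. These bounds have conditional means $1$ and at most $\eta/2$, respectively, and bounded conditional variances. The martingale strong law and (3) give
$$\limsup_{t\to\infty}\frac{|\bar\Xi\cap[0,t]|}t\le\limsup_{t\to\infty}\frac{F(t)}t+\frac\eta2 .$$
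By (6), the loop is almost surely exponentially stable whenever the right side is bounded by a constant smaller than $1/\tau_0$. Since $\eta\le1/\tau_0$, Theorem 1(i) guarantees this if $\tau>(206\tau_0)^2G$ or $\tau>3\tau_0(1+1/\tau_*)$. For $\alpha=q/p$, it also does so under the stated condition.

*(ii)* Put $\chi(s)=(\rho s-\ln|\det M(s)|)_+$. This function vanishes for large $s$. It is continuous apart from logarithmic singularities at the finitely many positive zeros of $\det M$. Let $O$ be a bounded neighborhood of these zeros, of radius at most $r_0/2$ and bounded away from $0$. Then $\chi$ is bounded outside $O$ and square integrable on $O$.

For $t\in O$ and $\nu\le1$, the density $g_s(t)$ is at most a constant times $s/|s-t|^3$. By Assumption 2, the sum $\sum_{j\ge0}g_{\alpha+j}(t)$ is therefore bounded on $O$, uniformly in $\nu$ and in all $\alpha$ with the given $r_0$. For the clock restarted at $z_l$, the holding time $z_{l+1}-z_l$ equals $\theta(\alpha+j)$ for some $j\ge0$. Consequently,
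$$\mathbb E\big[\chi(z_{l+1}-z_l)^2\mid\mathcal F_{z_l}\big]\le\sup_{s\notin O}\chi(s)^2+\int_O\chi(t)^2\sum_{j\ge0}g_{\alpha+j}(t)\,dt\le b^2,$$
where $b>0$ depends only on $A,B,K,\Delta_1$ and $r_0$.

Write $x(z_n)=X_nx(0)$, where $X_n=M(z_n-z_{n-1})\cdots M(z_1-z_0)e^{Az_0}$. By the martingale strong law, almost surely,
$$\ln|\det X_n|\ge\rho z_n-bn-o(n).$$
For both signals, $\liminf S(t)/t\le10\tau/G$. Since $z_{S(t)}\ge t$, also $\liminf n/z_n\le10\tau/G$. Set $c=\min\{1,\rho/b\}/10$. If $\tau<cG$, then $\|X_n\|\ge|\det X_n|^{1/n_x}$ grows exponentially in $z_n$ along a subsequence.

Fix such a sample path, and let $v_n$ be a leading right singular vector of $X_n$. By the Borel–Cantelli lemma, almost every $x(0)$ satisfies $|v_n^\top x(0)|\ge n^{-2}$ for all large $n$. Then $\|x(z_n)\|\ge n^{-2}\|X_n\|$. Since $n=O(z_n)$, the growth claim follows.

Finally, choose the phase of the periodic signal so that no pulse is cut at time $0$. Its pulses last at least $0.9/\tau$, so it lies in $\mathcal D(\tau,\tau_*)$ when $\tau\le0.9/\tau_*$. Thus
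$$\tau_c\ge\max\big\{1,\min\{0.9/\tau_*,\,cG\}\big\}\ge c\min\{1+1/\tau_*,\,G\}.\qquad∎$$

### Proof of Proposition 1

*(a)* Take $Q=p$ in (4).

*(b)* A fraction satisfying (4) at $G$ gives $a\le\eta^2Gp^2\ln(eG/p)\le\eta^2G^3$, by (7). Conversely, a Dirichlet fraction for $Q$ satisfies $a/p\le|p\alpha-q|<1/Q$. Hence $p>aQ$ and $|\alpha-q/p|<1/(aQ^2)$. So (4) holds at $Q=(a\eta^2)^{-1/3}$.

*(c)* By the Borel–Cantelli lemma, almost every $\alpha$ has the following property: for each $\epsilon>0$ there is $a>0$ with $|\alpha-q/p|\ge a/p^{2+\epsilon}$ for all fractions. The argument for (b) then gives $a\le\eta^2G^{3+\epsilon}$. It also shows that (4) holds whenever $\eta^2Q^2(aQ)^{1/(1+\epsilon)}\ge1$. Let $\epsilon\to0$.

*(d)* By (7), a Dirichlet fraction for $Q_0$ satisfies
$$|\alpha-q/p|<\frac1{pQ_0}=\frac{\eta^2Q_0\ln(eQ_0)}p\le\eta^2Q_0\ln\frac{eQ_0}p.$$
Hence $G\le Q_0$.

Now let $\alpha=1+1/Q_0$ and $1\le p\le Q\le Q_0/2$. If $q=p$, the error $1/Q_0=\eta^2Q_0\ln(eQ_0)$ exceeds the right side of (4). If $q\ne p$, the error is at least $1/(2p)$, whereas (7) bounds the right side by $\eta^2Q^2/p\le1/(4p)$. Thus (4) fails in both cases. ∎

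## References

Cetinkaya, A., Kikuchi, K., Hayakawa, T., and Ishii, H. (2020). Randomized transmission protocols for protection against jamming attacks in multi-agent consensus. *Automatica*, 117. arXiv:1802.01281.

De Persis, C. and Tesi, P. (2014). Resilient control under Denial-of-Service. *19th IFAC World Congress*. arXiv:1311.5143.

De Persis, C. and Tesi, P. (2015). Input-to-state stabilizing control under Denial-of-Service. *IEEE Transactions on Automatic Control*, 60(11).

Demir, A., Mehrotra, A., and Roychowdhury, J. (2000). Phase noise in oscillators: a unifying theory and numerical methods for characterization. *IEEE Transactions on Circuits and Systems I*, 47(5).

Feng, S. and Tesi, P. (2017). Resilient control under Denial-of-Service: robust design. *Automatica*, 79. arXiv:1603.02564.

Kuzmanovic, A. and Knightly, E. W. (2003). Low-rate TCP-targeted denial of service attacks (the shrew vs. the mice and elephants). *ACM SIGCOMM*.

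Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9).
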